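\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry}
\usepackage{natbib,hyperref}

\newcommand{\gm}{\overline{\varphi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Fourth Mode of Three Homoscedastic Gaussian Densities:\\
A Sharp Geometric Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of three Gaussian densities with a common covariance can have a fourth, ``ghost'' mode. Okuno and Kabata bounded the number of modes by $8$. Okahara and Kobayashi lowered the bound to $4$, and to $3$ when the whitened centers do not form an acute triangle, and they asked when four modes occur. In this paper, we determine the maximum number of modes for every shape of triangle. It is $4$ if the orthocenter lies strictly inside the medial triangle, and $3$ otherwise. For the former shapes, we prove that the bound $3$ still holds, whatever the weights, outside an explicit range of scales narrower than ten percent. One endpoint of this range is exact for every shape, and the constant in the other is optimal. Explicit weights produce four modes on half of the range of squared scales. No non-degeneracy assumption is needed.
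\end{abstract}

\section{Introduction}

In mixture-based clustering, a group may be identified either with a component or with a mode of the density. A univariate Gaussian mixture never has more modes than components~\citep{cw2003b}. In the plane, however, three components with a common covariance can already produce four modes~\citep{cw2003a}. One would therefore like to know how many extra modes are possible, and which configurations create them.

For three homoscedastic components, the first question has been settled. \citet{ok2026} proved that there are at most $8$ modes and conjectured the bound $4$, which \citet{okahara2026} then established. The latter authors also showed that a fourth mode requires an acute triangle of centers, and they left open the description of the parameters for which it occurs.

We show that acuteness is far from sufficient. The bound improves from $4$ to $3$ unless the shape of the triangle, its size, and the weights all satisfy explicit inequalities (Theorem~\ref{theo:upper}). A converse (Theorem~\ref{theo:lower}) shows that the condition on the shape is exact, and that the width of the range of squared sizes is correct within a factor of two. For example, an isosceles triangle admits a fourth mode at some scale if and only if its apex angle is less than $\arccos(1/3)\approx70.5^\circ$.

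Section~\ref{sec:problem} fixes the notation and reviews earlier results. Section~\ref{sec:main} states and proves the two theorems, and Section~\ref{sec:conclusion} describes what remains open.

\section{The Fourth-Mode Problem}
\label{sec:problem}

A linear change of variables turns the common covariance into the identity without changing the number of modes. Lengths and angles refer to these whitened coordinates unless stated otherwise. We thus consider
\[
\gm(\bm x)=\sum_{j=1}^3 w_j\,\varphi(\bm x-\bm\mu_j),\qquad \bm x\in\mathbb R^d,
\]
where $\varphi$ is the standard Gaussian density, $w_j\ge0$, and $\sum_jw_j=1$. A \emph{mode} is a local maximizer of $\gm$, possibly a degenerate one.

\subsection{Existing constructions of a fourth mode}

The first example, due to Duistermaat and reported by \citet{cw2003a}, has equal weights on an equilateral triangle. \citet{efr2013} extended it to regular simplices. As \citet{okahara2026} point out, the modes correspond to local minima of a ternary mean-field free energy. In that language, \citet{km2020} analyzed the equilateral case with arbitrary weights. \citet{gaite1999} classified the local singularities for unequal interactions, including the elliptic umbilic, which they associate with the coexistence of up to four phases.

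\subsection{Existing upper bounds}
\label{subsec:upper}

For three homoscedastic components with finitely many modes, the general estimates of \citet{aeh2020} and \citet{nguyen2026} give $42592$ and $72$. \citet{ok2026} obtained $8$ unconditionally. Finiteness has since been proved for all Gaussian mixtures~\citep{ar2026,okuno2026}. We use the following two results, of which the second is the best earlier bound.
\begin{enumerate}[{(R}1)]
\item $\gm$ has finitely many critical points~\citep[Theorem~1]{ok2026}.
\item For $d\ge2$ and positive weights, $\gm$ has at most $4$ modes. It has at most $3$ if the centers are collinear or form a right or obtuse triangle~\citep[Theorem~1 and Corollary~2]{okahara2026}.
\end{enumerate}

\section{Bounding the Number of Modes by the Geometry of the Centers}
\label{sec:main}

Suppose that the centers form an acute triangle. With $\{i,j,k\}=\{1,2,3\}$, define
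\[
c_j=\langle\bm\mu_i-\bm\mu_j,\bm\mu_k-\bm\mu_j\rangle>0,\qquad
\ell=\Bigl(\sum_j\frac1{c_j}\Bigr)^{-1},\qquad
\omega_j=\frac{\ell}{c_j},\qquad
\delta=1-2\max_j\omega_j .
\]
Let $A_j$ be the angles and $R$ the circumradius. Since $c_j\tan A_j$ is twice the area,
\[
\omega_j=\frac{\tan A_j}{\tan A_1+\tan A_2+\tan A_3},\qquad
\ell=4R^2\cos A_1\cos A_2\cos A_3 .
\]
Thus the $\omega_j$ are the barycentric coordinates of the orthocenter and describe the shape, while $\ell$ measures the squared size. Always $\delta\le1/3$. Moreover, $\delta>0$ exactly when the orthocenter lies strictly inside the \emph{medial triangle}, whose vertices are the midpoints of the sides. For positive weights, define also
\[
w_j^\star=\frac{e^{c_j/2}/c_j}{\sum_ie^{c_i/2}/c_i},\qquad
\tau_j=\log\frac{w_j^\star}{w_j},\qquad
\nu=\max_j\tau_j-\sum_j\omega_j\tau_j .
\]
The number $\nu$ is non-negative, and it vanishes only for the weights $w_j^\star$.

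\begin{theorem}
\label{theo:upper}
Let the dimension, the centers, and the weights be arbitrary. Then $\gm$ has at most $3$ modes, unless the weights are positive, the centers form an acute triangle, and
\begin{equation}
\delta>0,\qquad \frac23\,\nu<1-\ell<\frac32\,\delta^2 .
\label{eq:main}
\end{equation}
In particular, a fourth mode requires $5/6<\ell<1$.
\end{theorem}

\begin{theorem}
\label{theo:lower}
\begin{enumerate}[(i)]
\item If the centers form an acute triangle with $\delta>0$ and $0<1-\ell\le\frac34\delta^2$, then the weights $w_j^\star$ give exactly $4$ modes. One of them is the orthocenter.
\item The constant $3/2$ in \eqref{eq:main} cannot be replaced by a smaller one.
\end{enumerate}
\end{theorem}

Three distinct centers give three modes when the variance is small. Rescaling the two theorems therefore yields the maximum for every shape.

\begin{corollary}
Fix three non-collinear points, and consider all mixtures with these centers, arbitrary weights, and common covariance $\sigma^2\bm I$, $\sigma>0$. Their largest number of modes is $4$ if the orthocenter lies strictly inside the medial triangle, and $3$ otherwise. In the first case, let $\sigma_0^2=4R^2\cos A_1\cos A_2\cos A_3$ for the given points. Then four modes require $\sigma_0<\sigma<\sqrt{6/5}\,\sigma_0$, and they occur, with suitable weights, for all $\sigma>\sigma_0$ close enough to $\sigma_0$.
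\end{corollary}

Figure~1 of \citet{ok2026} illustrates the theorems. Its triangle (a) has $\ell>1$, so no weights give a fourth mode. Its asymmetric triangle (c) has $\ell\approx0.974$ and $\delta\approx0.221$. The ghost mode is absent there under equal weights, but the weights $w_j^\star$ restore it.

Section~\ref{subsec:lambert} collects the analytic tools, and Section~\ref{subsec:degenerate} removes the known cases. Section~\ref{subsec:equations} recasts the modes as level crossings of four univariate functions. Section~\ref{subsec:counting} counts these crossings, and Section~\ref{subsec:depth} estimates the levels at which they can occur. Sections~\ref{subsec:combine} and~\ref{subsec:construct} then prove Theorems~\ref{theo:upper} and~\ref{theo:lower}.

\subsection{Two branches of the Lambert function}
\label{subsec:lambert}

Put $\psi(y)=y-1-\log y$. For $s\le0$, let $L(s)\le1\le U(s)$ be the two positive solutions of $\psi(y)=-s$. For $s<0$, both satisfy
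\begin{equation}
y'=\frac{y}{1-y},\qquad y''=\frac{y}{(1-y)^3}.
\label{eq:ode}
\end{equation}
Hence $L$ and $L'$ are increasing, and $U$ is decreasing.

These functions are boundary values of $L(s)=-W_0(-e^{s-1})$ and $U(s)=-W_1(-e^{s-1})$, where $W_0,W_1$ are branches of the Lambert function. The latter functions are holomorphic in the strip $0<\im s<\pi$, and we extend them by continuity to its closure. The standard description of the branches~\citep[Section~4]{corless1996} gives the following facts.
\begin{enumerate}[{(W}1)]
\item On the line $\im s=\pi$, $L$ is real and $\im U<-\pi$.
\item For real $s>0$, we have $L(s)=\overline{U(s)}=\theta\cot\theta+\ii\theta$, where $\theta=\theta(s)\in(0,\pi)$ solves $s=\log(\theta/\sin\theta)+1-\theta\cot\theta$.
\item Uniformly in the strip, $L\to0$ and $U\sim-s$ as $\re s\to-\infty$, while $L\sim U\sim-s$ as $\re s\to+\infty$.
\end{enumerate}

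\begin{lemma}
\label{lem:lambert}
\begin{enumerate}[(i)]
\item For $s>0$, the function $\theta(s)$ is increasing and strictly log-concave, $\re L(s)$ is strictly decreasing, and $\re L(s)\le1-\frac23s$.
\item For $s\le0$, both $L$ and $L+U$ are convex functions of $e^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $a_n=\zeta(2n)/\pi^{2n}>0$, we have
\[
1-\theta\cot\theta=\sum_{n\ge1}2a_n\theta^{2n},\qquad
s=\sum_{n\ge1}\Bigl(2+\frac1n\Bigr)a_n\theta^{2n}.
\]
These series give the monotonicity statements and $1-\theta\cot\theta\ge\frac23s$. They also show that $(\log\theta)'=(\theta\,ds/d\theta)^{-1}$ is strictly decreasing. Part (ii) is proved in Appendix~\ref{app:convex}.
\end{proof}

\subsection{Excluding degenerate and non-acute cases}
\label{subsec:degenerate}

The density is the product of a mixture on the affine span of the centers with positive weight and a Gaussian density in the normal directions. Its modes are those of the first factor. If the span has dimension at most one, there are at most $3$ modes by the univariate theorem of \citet{cw2003b}. Right and obtuse triangles are covered by (R2). From now on, we assume that $d=2$, that the triangle is acute, and that all weights are positive.

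\subsection{Critical-point equations and level crossings}
\label{subsec:equations}

The reduction in this subsection is due to \citet[Section~2 and Lemma~8]{okahara2026}. We include its short proof in our normalization. For $\lambda\le\min_j\tau_j$, define
\[
S_0(\lambda)=\sum_j\omega_jL(\lambda-\tau_j),\qquad
S_i(\lambda)=\omega_iU(\lambda-\tau_i)+\sum_{j\ne i}\omega_jL(\lambda-\tau_j)\quad(i=1,2,3).
\]
Write $\bm x=\sum_jp_j\bm\mu_j$ with $\sum_jp_j=1$, and put $y_j=c_jp_j$. The constraint on the $p_j$ becomes $\sum_j\omega_jy_j=\ell$.

\begin{lemma}
\label{lem:critical}
The point $\bm x$ is critical if and only if, for some $\lambda\le\min_j\tau_j$, each $y_j$ equals $L(\lambda-\tau_j)$ or $U(\lambda-\tau_j)$. When $\lambda<\min_j\tau_j$, the following hold.
\begin{enumerate}[(i)]
\item If all $y_j<1$, so that $S_0(\lambda)=\ell$, then $\bm x$ is a mode.
\item If only $y_i$ exceeds $1$, so that $S_i(\lambda)=\ell$, then $\bm x$ is a mode if $S_i'(\lambda)<0$, and it is not a mode if $S_i'(\lambda)>0$.
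\item If at least two of the $y_j$ exceed $1$, then $\bm x$ is not a mode.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|\bm\mu_i-\bm\mu_j\|^2=c_i+c_j$ for $i\neq j$, we have $\|\sum_jv_j\bm\mu_j\|^2=\sum_jc_jv_j^2$ whenever $\sum_jv_j=0$. In particular, $\|\bm x-\bm\mu_j\|^2=\sum_ic_ip_i^2-2y_j+c_j$. Criticality means $p_j\propto w_j\varphi(\bm x-\bm\mu_j)$, that is, $y_je^{-y_j}\propto e^{-\tau_j}$ with a positive factor. Equivalently, $\psi(y_j)=\tau_j-\lambda$ for some $\lambda$.

At a critical point, $\nabla^2\log\gm=\bm C-\bm I$, where $\bm C=\sum_jp_j(\bm\mu_j-\bm x)(\bm\mu_j-\bm x)^\top$ is positive definite. The map $\bm e\mapsto(v_j)=(p_j\langle\bm\mu_j-\bm x,\bm e\rangle)$ is an isomorphism onto the plane $\sum_jv_j=0$, and $\sum_jv_j\bm\mu_j=\bm C\bm e$. Thus
\[
\bm e^\top(\bm C-\bm C^2)\bm e=\sum_j\Bigl(\frac1{p_j}-c_j\Bigr)v_j^2=\ell\sum_j\frac{v_j^2}{n_j},
\qquad n_j=\frac{\omega_jy_j}{1-y_j}.
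\]
This form has the same inertia as $\bm I-\bm C$, which proves (i) and (iii). In case (ii), the form has a positive direction, and its determinant has the sign of $(n_1+n_2+n_3)/(n_1n_2n_3)$. By \eqref{eq:ode}, this is the sign of $-S_i'(\lambda)$.
\end{proof}

\subsection{Counting the crossings}
\label{subsec:counting}

Assume that the $\tau_j$ are distinct, and relabel so that $\tau_1<\tau_2<\tau_3$. The functions $S_0,\dots,S_3$ extend to the strip $0\le\im\lambda\le\pi$. For real $\lambda$, put
\[
X(\lambda)=\re S_0(\lambda)-\ell,\qquad \eta_j(\lambda)=\omega_j\im L(\lambda-\tau_j)\ge0 .
\]
The ratio $\eta_2/\eta_1$ vanishes on $(\tau_1,\tau_2]$, and it is strictly increasing afterwards by the log-concavity in Lemma~\ref{lem:lambert}. Hence there is $\lambda_\dagger\in(\tau_2,\tau_3]$ such that
\[
\eta_2<\eta_1\ \text{ on }(\tau_1,\lambda_\dagger),\qquad
\eta_2>\eta_1\ \text{ on }(\lambda_\dagger,\tau_3).
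\]
If $\omega_1\ge\omega_2$, then $\lambda_\dagger=\tau_3$, because $\theta$ is increasing.

We call the parameters \emph{generic} if the $\tau_j$ are distinct and, in addition, no critical point has $\lambda=\tau_1$, all solutions of $S_i=\ell$ in $(-\infty,\tau_1)$ are simple, and $X$ is nonzero at $\tau_1,\lambda_\dagger,\tau_3$. For fixed $\omega_j$ and distinct $\tau_j$, this excludes only countably many values of $\ell$.

Let $M_0$ be the number of solutions of $S_0=\ell$ in $(-\infty,\tau_1)$. For $i\ge1$, let $M_i$ be the number of \emph{downward crossings} of $S_i$, that is, of solutions of $S_i=\ell$ in this interval with $S_i'<0$. By Lemma~\ref{lem:critical}, a generic mixture has $M_0+M_1+M_2+M_3$ modes. Write $\chi(\lambda)=1$ if $X(\lambda)>0$, and $\chi(\lambda)=0$ otherwise.

\begin{lemma}
\label{lem:count}
For generic parameters,
\[
M_0+M_1\le1+\chi(\lambda_\dagger),\qquad
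M_2\le1+\chi(\tau_3)-\chi(\lambda_\dagger),\qquad
M_3\le1 .
\]
\end{lemma}

This refines the branch counts that \citet[Sections~4 and~5]{okahara2026} obtained by real-variable methods. The new information is in the terms $\chi$, which are evaluated beyond the real domain of the $S_i$.

\begin{proof}
The function $S_0$ increases from $0$ on $(-\infty,\tau_1]$, so $M_0=\chi(\tau_1)$. Fix $i\ge1$, and put $Z=S_i-\ell$. Let $\lambda_0$ be a downward crossing. For small $\varepsilon>0$, the equation $Z=-\ii\varepsilon$ has a solution $\lambda_0+\ii\varepsilon/|S_i'(\lambda_0)|+O(\varepsilon^2)$, which lies in the open strip. By the argument principle, $M_i$ is at most the winding number of $Z$ about $-\ii\varepsilon$ along the boundary of a long rectangle $|\re\lambda|\le N$, $0\le\im\lambda\le\pi$. We compute this number by counting signed crossings of the ray that descends vertically from $-\ii\varepsilon$. A crossing from left to right counts $+1$.

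By (W3), $\re Z<0$ on the right side of the rectangle and $\re Z>0$ on the left side, so these sides contribute nothing. The top side is traversed from right to left, and $\im Z<-\pi\omega_i$ there by (W1). It contributes $+1$.

On the bottom side, (W2) gives $\im Z=\sum_{j\ne i}\eta_j-\eta_i$, and $\re Z=X$ for $\lambda\ge\tau_i$. On $[\tau_3,N]$, the function $X$ is strictly decreasing, so this part contributes at most $0$. To the left of $\tau_3$, the inequality $\im Z<0$ holds only on $(\tau_1,\lambda_\dagger)$ if $i=1$, only on $(\lambda_\dagger,\tau_3)$ if $i=2$, and nowhere if $i=3$. On such an interval $(\alpha,\beta)$, the zeros of $X$ form a compact set, because $X(\alpha)X(\beta)\ne0$. For small $\varepsilon$, all of them are therefore mapped below $-\ii\varepsilon$, and the interval contributes $\chi(\beta)-\chi(\alpha)$. Adding the contributions proves the three inequalities.
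\end{proof}

\subsection{Bounding the depth of a local minimum}
\label{subsec:depth}

In this subsection, the $\tau_j$ are arbitrary. Choose $m$ with $\omega_m=\max_j\omega_j$, and let $j,k$ be the other two indices. We do not assume $\delta>0$, but in any case
\begin{equation}
\omega_j+\omega_k=\omega_m+\delta,\qquad \omega_j,\omega_k\ge\delta .
\label{eq:omega}
\end{equation}
Put $\bar\tau=\min(\tau_j,\tau_k)$ and $G(\lambda)=\omega_jL(\lambda-\tau_j)+\omega_kL(\lambda-\tau_k)$. For $b\in\mathbb R$, define
\[
F_b(\lambda)=\omega_mU(\lambda-b)+G(\lambda),\qquad \lambda\le\min(b,\bar\tau),
\]
so that $S_m=F_{\tau_m}$. Stationary points and local minima are always taken in the interior of this interval. The next lemma is the key estimate.

\begin{lemma}
\label{lem:cusp}
If $F_b'(\lambda)=F_b''(\lambda)=0$, then $\delta>0$ and $F_b(\lambda)>1-\frac32\delta^2$.
\end{lemma}

\begin{proof}
Write
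\[
U(\lambda-b)=1+x,\qquad L(\lambda-\tau_j)=1-\frac xr,\qquad L(\lambda-\tau_k)=1-\frac xq,
\]
where $0<x<r\le q$ after exchanging $j$ and $k$ if necessary. By \eqref{eq:ode}, the hypotheses read
\[
\omega_j(r-x)+\omega_k(q-x)=\omega_m(1+x)=\omega_j(r-x)r^2+\omega_k(q-x)q^2 .
\]
Using \eqref{eq:omega} in the first equality, and comparing the two outer expressions, we obtain
\[
\omega_j(1-r)-\omega_k(q-1)=\delta-x,\qquad
\omega_k(q-x)(q^2-1)=\omega_j(r-x)(1-r^2).
\]
The second identity forces $r\le1\le q$. Put $A=\omega_j(1-r)$. Then $\omega_k(q-1)=\rho A$, where
\begin{equation}
\rho=\frac{(1+r)(r-x)}{(1+q)(q-x)}\le\frac{r(1+r)}{q(1+q)}\le\frac{r(1+r)}2,
\qquad\text{and}\qquad \delta-x=A(1-\rho).
\label{eq:rho}
\end{equation}
In particular, $\delta\ge x>0$. The quantity to be bounded is
\[
D:=1-F_b(\lambda)=x\Bigl(\frac{\omega_j}r+\frac{\omega_k}q-\omega_m\Bigr)
=x\Bigl\{\delta+A\Bigl(\frac1r-\frac\rho q\Bigr)\Bigr\}.
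\]
If $r=1$, then $A=0$, $x=\delta$, and $D=\delta^2$. Suppose that $r<1$. Then
\[
D=x\{\delta+(\delta-x)Q\},\qquad Q=\frac{1/r-\rho/q}{1-\rho}.
\]
The expression $Q$ increases with $\rho$. Substituting the first bound in \eqref{eq:rho}, and then using $q\ge1$, gives
\[
Q\le\frac1r+\frac1q-\frac1{1+r+q}\le\frac1r+1-\frac1{2+r}=:K(r).
\]
Next, $\omega_j\ge\delta$ and \eqref{eq:rho} give
\[
\delta-x\ge\delta(1-r)\Bigl(1-\frac{r(1+r)}2\Bigr)=\delta\Bigl(1-\frac{3r-r^3}2\Bigr).
\]
Hence $x/\delta=(3u-u^3)/2$ for some $u\in(0,r]$. Since $K$ is decreasing, $Q\le K(u)$. Therefore
\[
\frac D{\delta^2}\le\frac{3u-u^3}2\Bigl\{1+\frac{(1-u)^2(2+u)}2K(u)\Bigr\}
=\frac{(3-u^2)(2-u^2+u^4)}4<\frac32 .\qedhere
\]
\end{proof}

To pass from degenerate stationary points to local minima, we vary $b$ along the fold curve of \citet[Section~4]{okahara2026}.

\begin{lemma}
\label{lem:depth}
Let $\lambda_1$ be a local minimum of $F_b$. Suppose that either {\rm(a)} $F_b$ has a stationary point $\lambda_2>\lambda_1$, or {\rm(b)} $b\le\bar\tau$. Then $\delta>0$ and $F_b(\lambda_1)>1-\frac32\delta^2$.
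\end{lemma}

\begin{proof}
Since $U'<-1$ and $G'$ is increasing, we have $G'>\omega_m$ on $[\lambda_1,\bar\tau)$. On this interval, define
\[
Y=\frac{G'}{G'-\omega_m}>1,\qquad B=\lambda+\psi(Y),\qquad T=G+\omega_mY .
\]
By \eqref{eq:ode}, $\lambda$ is stationary for $F_\beta$ exactly when $U(\lambda-\beta)=Y(\lambda)$, that is, when $\beta=B(\lambda)$. In that case $F_\beta(\lambda)=T(\lambda)$. Differentiation gives
\[
B'=1-\frac{G''(Y-1)^2}{G'},\qquad T'=G'B',\qquad
F_\beta''(\lambda)\big|_{\beta=B(\lambda)}=-\frac{G'B'}{(Y-1)^2}.
\]
Thus $B(\lambda_1)=b$ and $B'(\lambda_1)\le0$.

The function $B$ cannot be strictly decreasing on the whole interval. Under (a), this is because $B(\lambda_2)=b$. Under (b), it is because $B(\lambda)>\lambda$ and $\lambda$ approaches $\bar\tau\ge b$. Let $\lambda_c\ge\lambda_1$ be the first zero of $B'$. Then $F_b(\lambda_1)=T(\lambda_1)\ge T(\lambda_c)$, and Lemma~\ref{lem:cusp} applies to $F_{B(\lambda_c)}$ at $\lambda_c$.
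\end{proof}

\subsection{Combining the estimates}
\label{subsec:combine}

We now prove Theorem~\ref{theo:upper}. Suppose first that a generic mixture has at least four modes. The three bounds in Lemma~\ref{lem:count} add up to $3+\chi(\tau_3)$. Hence $\chi(\tau_3)=1$, and all three bounds are attained:
\begin{equation}
M_0+M_1=1+\chi(\lambda_\dagger),\qquad M_2=2-\chi(\lambda_\dagger),\qquad M_3=1 .
\label{eq:equalities}
\end{equation}
By Lemma~\ref{lem:lambert}(i), the equality $\chi(\tau_3)=1$ gives
\[
\ell<\sum_j\omega_j\re L(\tau_3-\tau_j)\le1-\frac23\nu .
\]

\paragraph{Strategy:}
It remains to show that $\delta>0$ and $\ell>1-\frac32\delta^2$. For this, it suffices to find a local minimum to which Lemma~\ref{lem:depth} applies and whose value is below $\ell$. We distinguish cases according to the index $m$ of a largest $\omega_j$. Note that if $M_0+M_1=2$, then $S_1$ has a downward crossing followed by an upward one. Indeed, either $M_1=2$, or $M_1=1$ and $S_1(\tau_1)=S_0(\tau_1)>\ell$.

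\paragraph{Case A: $m=1$.}
Here $\lambda_\dagger=\tau_3$, so $M_0+M_1=2$. Between a downward crossing and the next upward crossing, $S_1=F_{\tau_1}$ has a local minimum below $\ell$. Condition (b) holds, since $\tau_1<\tau_2=\bar\tau$.

\paragraph{Case B: $m=2$.}
By \eqref{eq:equalities}, there are two possibilities.
\begin{enumerate}[(1)]
\item $M_2=2$. Between its two downward crossings, $S_2=F_{\tau_2}$ has a local minimum below $\ell$, followed by a local maximum. Condition (a) holds.

\item $M_2=1$ and $M_0+M_1=2$. As in \citet[Section~5]{okahara2026}, we compare $S_1$ with the function obtained by moving $\tau_2$ to $\tau_1$:
\[
E(\lambda)=\omega_1(L+U)(\lambda-\tau_1)+(\omega_2-\omega_1)L(\lambda-\tau_1)+\omega_3L(\lambda-\tau_3).
\]
At an upward crossing of $S_1$, we have $E>\ell$ and $E'>0$, because $L$ and $L'$ are increasing. By Lemma~\ref{lem:lambert}(ii) and $\omega_2\ge\omega_1$, the function $E$ is convex in $e^\lambda$. It therefore keeps increasing, and $E(\tau_1)>\ell$.

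Now consider $F_{\tau_1}$. It tends to $+\infty$ as $\lambda\to-\infty$, and $F_{\tau_1}(\tau_1)=E(\tau_1)>\ell$. Since $U$ is decreasing, $F_{\tau_1}\le S_2$, and $S_2$ takes a value below $\ell$ because $M_2=1$. Hence $F_{\tau_1}$ has a local minimum below $\ell$. Condition (b) holds with $b=\tau_1=\bar\tau$.
\end{enumerate}

\paragraph{Case C: $m=3$.}
Since $L$ is increasing,
\[
S_3(\lambda)\ge\omega_3U(\lambda-\tau_3)+(1-\omega_3)L(\lambda-\tau_3).
\]
The right-hand side is the function $F_{\tau_3}$ for the parameters $(\tau_3,\tau_3,\tau_3)$. It tends to $+\infty$ as $\lambda\to-\infty$, equals $1>\ell$ at $\tau_3$, and takes a value below $\ell$ because $M_3=1$. It thus has a local minimum below $\ell$, and condition (b) holds.

\medskip
This proves \eqref{eq:main} for generic parameters. To remove genericity, fix the shape, and let $\mathcal O$ be the set of $(\ell,\tau_1,\tau_2,\tau_3)$ for which the mixture with weights proportional to $w_j^\star e^{-\tau_j}$ has at least four modes. By (R1), every mode is a strict local maximum, so it persists under small perturbations. Hence $\mathcal O$ is open. Generic parameters are dense in it, so $\delta>0$ and $\frac23\nu\le1-\ell\le\frac32\delta^2$ throughout $\mathcal O$. Since $\ell$ can be moved in both directions within $\mathcal O$, both inequalities are strict. Theorem~\ref{theo:upper} follows. \qed

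\subsection{Constructing four modes}
\label{subsec:construct}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
(i) For the weights $w_j^\star$, all $\tau_j$ vanish and $S_0=L$. Since $\ell<1$, Lemma~\ref{lem:critical}(i) gives a mode with $y_j=\ell$, that is, $p_j=\omega_j$. This point is the orthocenter.

The variable $\xi=(U-L)/2$ has negative derivative and ranges over $(0,\infty)$ for $\lambda<0$. From $\log(U/L)=U-L$, we get $U+L=2\xi\coth\xi$. Consequently,
\[
S_i=\xi\coth\xi-(1-2\omega_i)\xi<1+\frac{\xi^2}3-\delta\xi\qquad(i=1,2,3).
\]
At $\xi=3\delta/2$, the right-hand side equals $1-\frac34\delta^2\le\ell$. As a function of $\xi$, each $S_i$ is convex and tends to $+\infty$. It therefore crosses $\ell$ at a larger $\xi$ with positive slope, which is a downward crossing in $\lambda$. This gives three further modes, and (R2) excludes any others.

(ii) Fix $r\in(0,3/2)$. For small $\delta>0$, take
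\[
\omega_1=\omega_2=\frac{1-\delta}2,\quad\omega_3=\delta,\qquad
\tau_1=\tau_2=0,\quad\tau_3=\frac{r^2\delta^2}2 .
\]
For any $\ell>0$, these parameters are realized, up to an irrelevant common shift of the $\tau_j$, by the centers $\sqrt{\ell/\omega_j}\,\bm e_j\in\mathbb R^3$ and suitable weights. We have $L(-t^2/2)=1-t+t^2/3+O(t^3)$ and $U(-t^2/2)=1+t+t^2/3+O(t^3)$ as $t\downarrow0$. With $\lambda_0=-(9/4-r^2)\delta^2/2$, it follows that
\begin{align*}
S_0(0)&=1-r\delta^2+O(\delta^3),\\
S_1(\lambda_0)=S_2(\lambda_0)&=1-\Bigl(\frac34+\frac{r^2}3\Bigr)\delta^2+O(\delta^3),\\
S_3(-1)&=L(-1)+O(\delta).
\end{align*}
Since $\frac34+\frac{r^2}3-r=\frac13(\frac32-r)^2>0$, the first value exceeds the others when $\delta$ is small. Choose $\ell$ below the first value and above the others, avoiding the countably many stationary values of the $S_i$. Then $S_0=\ell$ has a solution, and each of $S_1,S_2,S_3$ has a downward crossing. Lemma~\ref{lem:critical} gives four modes with $(1-\ell)/\delta^2\ge r-O(\delta)$. As $r<3/2$ was arbitrary, the assertion follows.
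\end{proof}

At $\ell=1$, the Hessian at the orthocenter in part (i) vanishes on the plane of the centers. Part (i) may thus be viewed as a quantitative counterpart of the elliptic umbilic of \citet{gaite1999}.

\section{Conclusion}
\label{sec:conclusion}

The bound $4$ of \citet{okahara2026} is attained exactly for those shapes whose orthocenter lies strictly inside the medial triangle. For all other shapes, the sharp bound is $3$. When $\delta>0$, suitable weights give four modes if $0<1-\ell\le\frac34\delta^2$, and no weights do unless $0<1-\ell<\frac32\delta^2$.

\medskip\noindent
\textbf{Conjecture:} Our theorems do not decide every triangle with $\frac34\delta^2<1-\ell<\frac32\delta^2$, nor do they describe the exact set of admissible weights. We conjecture that, for each shape with $\delta>0$, the values of $\ell$ that admit four modes form a single interval $(\ell_\star,1)$. The two theorems would then place $\ell_\star$ between $1-\frac32\delta^2$ and $1-\frac34\delta^2$.

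\appendix
\section{Proof of Lemma~\ref{lem:lambert}(ii)}
\label{app:convex}

A function $f(s)$ is convex in $e^s$ when $f''-f'\ge0$. Put $u=1/(1-L)>1$ and $v=1/(U-1)>0$. By \eqref{eq:ode},
\[
L''-L'=(u-1)^2(u+1)>0,\qquad U''-U'=-(v+1)^2(v-1).
\]
It remains to treat $L+U$ when $v>1$. For $0\le y<1$, let $h(y)=y/(1+2y/3)$. Then
\[
\frac{d}{dy}\psi(1-h(y))=\frac{y}{1+y-4y^3/27}\ge\frac y{1+y}=\frac d{dy}\psi(1+y).
\]
Integrating from $0$ to $1/v$ gives $\psi(1-h(1/v))\ge\psi(U)=\psi(L)$. As $\psi$ decreases on $(0,1]$, we obtain $1-L\le h(1/v)$, that is, $u\ge v+2/3$. Therefore
\[
(u-1)^2(u+1)\ge\Bigl(v-\frac13\Bigr)^2\Bigl(v+\frac53\Bigr)=(v+1)^2(v-1)+\frac{32}{27},
\]
and $(L+U)''-(L+U)'>0$. \qed

\end{document}
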